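# Relay Beamforming for Interference Minimization with Imperfect CSI: A Sharp Threshold for Strong Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study amplify-and-forward relays that serve several pairs on orthogonal subchannels and minimize the largest interference in other cells, under per-relay power and SNR constraints. Strong duality and a semi-closed form optimum are known for exact channel state information (CSI). We allow independent errors of known variance on every link, with nonzero estimates on the desired links, and define SNR and interference through average powers. Let $\rho$ and $\tilde\rho$ be the fractions of power captured by the estimates of a desired and an interfering second-hop link, $s$ the first-hop SNR, and $\gamma$ the target. If $\tilde\rho(s-\gamma)\le\rho(s+1)$ throughout the network, strong duality holds and one second-order cone program yields an optimum. The semi-closed form persists when the inequality is strict and no link is absent. The threshold is sharp: for any fixed rational parameters that violate it, duality gaps occur and the problem is NP-hard, even with one protected receiver per subchannel. The cone program then achieves an explicit approximation ratio $\beta$. When the number of protected receivers is unrestricted, $\beta$ is the worst-case duality gap, and any smaller ratio is NP-hard to achieve.**

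## I. Introduction

Relays that beamform toward their own destinations also disturb receivers in adjacent cells. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman [1] minimized the largest such interference under per-relay power and SNR constraints. They proved strong duality, and their main theorem gives the optimal beamformers in semi-closed form when all SNR multipliers are positive. The journal version [2] admits several neighboring cells and handles vanishing multipliers iteratively. Both designs assume exact CSI. As in downlink beamforming [3], [4], the analysis uses a phase rotation to turn each SNR constraint into a second-order cone. Channel errors can give the matrix of that constraint many positive eigenvalues, and this step then fails.

Relay beamforming from channel statistics was studied in [5], where semidefinite relaxation (SDR) was observed to give rank-one solutions. Li, Petropulu, and Poor [6] proved this for one pair with independent channels and per-relay power limits, without interference constraints. General exactness results for SDR need few constraints [7] or compatible phases among the matrix entries [8], and neither is available here. Bounded-error and distributionally robust models, which differ from ours, are treated in [9], [10].

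In this work, we extend the duality and the solution structure of [1], [2] to independent errors on all links, and we find where the extension stops. The answer is governed by condition (7) below. It holds whenever each relay knows its interfering links no better than its desired link, however large the errors are. It holds strictly under exact CSI, so the setting of [1], [2] is a special case.

We first relax the problem to a second-order cone program (SOCP) and convert any solution of it into beamformers by solving one scalar equation per pair. The conversion loses at most a factor $\beta$, and $\beta=1$ exactly under (7). Under the strict form of (7), with all links present, we then obtain a semi-closed form without assuming positive multipliers or strict feasibility. Finally, we show that (7) cannot be weakened and that, with arbitrarily many protected receivers, $\beta$ cannot be lowered.

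Section II gives the model, Section III solves the problem, Section IV establishes the limits, and Section V concludes.

*Notation:* The symbols $(\cdot)^*$, $(\cdot)^T$, $(\cdot)^H$, and $\odot$ denote conjugate, transpose, Hermitian transpose, and entrywise product. The matrix $\mathrm{diag}(\mathbf x)$ has diagonal $\mathbf x$, and $j=\sqrt{-1}$.

## II. System Model and Problem Formulation

### A. System Model

A cell has $M$ source-destination pairs and $N$ relays, all with one antenna. Pair $m$ occupies subchannel $m$, on which $L$ receivers in other cells must be protected. Source $m$ transmits with power $P_0$ and reaches relay $i$ through $h_{m,i}$. The relay applies a weight $w_{m,i}$, and reaches destination $m$ through $g_{m,i}$ and protected receiver $l$ through $\tilde g_{m,l,i}$. Direct paths are ignored. The noise variances at relays and destinations are $\sigma_r^2,\sigma_d^2>0$.

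Given the available CSI, the channel coefficients are independent random variables with known means (the estimates) and variances. A second-hop link may be *absent*, that is, identically zero. For links that are present, define the accuracies

$$\eta_{m,i}=\frac{|\mathbb Eh_{m,i}|^2}{\mathbb E|h_{m,i}|^2},\qquad \rho_{m,i}=\frac{|\mathbb Eg_{m,i}|^2}{\mathbb E|g_{m,i}|^2},\qquad \tilde\rho_{m,l,i}=\frac{|\mathbb E\tilde g_{m,l,i}|^2}{\mathbb E|\tilde g_{m,l,i}|^2}.$$

We assume $\eta_{m,i},\rho_{m,i}>0$ and allow $\tilde\rho_{m,l,i}=0$. Exact CSI means that all accuracies equal one. The first-hop SNR is $s_{m,i}=P_0\mathbb E|h_{m,i}|^2/\sigma_r^2$.

As in [5], [6], the SNR is the ratio of average signal power to average noise power:

$$\mathrm{SNR}_m=\frac{P_0\,\mathbb E\left|\sum_i g_{m,i}h_{m,i}w_{m,i}\right|^2}{\sigma_r^2\sum_i\mathbb E|g_{m,i}|^2|w_{m,i}|^2+\sigma_d^2}.$$

Given targets $\gamma_m>0$, put $\Gamma_m=\gamma_m\sigma_d^2$, $r_{m,i}=\sigma_r^2(s_{m,i}+1)$, and

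$$\begin{aligned}
a_{m,i}&=\sqrt{P_0}\,(\mathbb Eh_{m,i}\,\mathbb Eg_{m,i})^*,& d_{m,i}&=\sigma_r^2(s_{m,i}-\gamma_m)\,\mathbb E|g_{m,i}|^2-|a_{m,i}|^2,\\
b_{m,l,i}&=\sqrt{P_0}\,(\mathbb Eh_{m,i}\,\mathbb E\tilde g_{m,l,i})^*,& c_{m,l,i}&=\sigma_r^2(s_{m,i}+1)\,\mathbb E|\tilde g_{m,l,i}|^2-|b_{m,l,i}|^2 .
\end{aligned}$$

Collect these into vectors indexed by $i$, and define

$$\mathbf A_m=\mathbf a_m\mathbf a_m^H+\mathrm{diag}(\mathbf d_m),\qquad \mathbf B_{m,l}=\mathbf b_{m,l}\mathbf b_{m,l}^H+\mathrm{diag}(\mathbf c_{m,l}).$$

By independence, $\mathrm{SNR}_m\ge\gamma_m$ is equivalent to $\mathbf w_m^H\mathbf A_m\mathbf w_m\ge\Gamma_m$. The average interference at receiver $(m,l)$ is $\mathbf w_m^H\mathbf B_{m,l}\mathbf w_m$, and relay $i$ spends $r_{m,i}|w_{m,i}|^2$ on pair $m$. Note that $c_{m,l,i}>0$ on every present link, while $d_{m,i}$ can have either sign.

### B. Problem Formulation

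With budgets $P_i>0$, the min-max interference problem is

$$\min_{\{\mathbf w_m\},\theta}\ \theta \tag{1}$$

$$\text{subject to}\quad \mathbf w_m^H\mathbf B_{m,l}\mathbf w_m\le\theta\quad\forall m,l, \tag{2}$$

$$\sum_m r_{m,i}|w_{m,i}|^2\le P_i\quad\forall i, \tag{3}$$

$$\mathbf w_m^H\mathbf A_m\mathbf w_m\ge\Gamma_m\quad\forall m. \tag{4}$$

Denote its value by $\theta^o$. The problem of [1] has $L=1$, exact CSI, and equal budgets.

For each $(m,l,i)$ whose two second-hop links are present, we have, with indices suppressed,

$$\frac{d|b|^2}{c|a|^2}=\frac{\tilde\rho\,(s-\gamma-s\eta\rho)}{\rho\,(s+1-s\eta\tilde\rho)}. \tag{5}$$

Let $\beta$ be the maximum of $1$ and all these ratios. Then

$$d_{m,i}|b_{m,l,i}|^2\le\beta\,c_{m,l,i}|a_{m,i}|^2\quad\forall m,l,i, \tag{6}$$

since both sides vanish if either link is absent. The terms containing $\eta$ cancel when (5) is compared with $1$. Hence $\beta=1$ if and only if, on all present links,

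$$\boxed{\ \tilde\rho_{m,l,i}\,(s_{m,i}-\gamma_m)\le\rho_{m,i}\,(s_{m,i}+1).\ } \tag{7}$$

The cone argument of [1] carries over when all $d_{m,i}\le0$, which means $\eta\rho\ge1-\gamma/s$. This demands nearly exact CSI when the first hop is strong. In contrast, (7) holds for every $s$, $\gamma$, and $\eta$ as soon as $\tilde\rho\le\rho$.

## III. Minimizing the Maximum Average Interference

### A. Strong Duality

Attach multipliers $\mu_{m,l},\lambda_i,\alpha_m\ge0$ to (2), (3), (4), and define

$$\Lambda_{m,i}=\lambda_ir_{m,i}+\sum_l\mu_{m,l}c_{m,l,i}-\alpha_md_{m,i},\qquad
\mathbf K_m=\mathrm{diag}(\boldsymbol\Lambda_m)+\sum_l\mu_{m,l}\mathbf b_{m,l}\mathbf b_{m,l}^H. \tag{8}$$

The Lagrange dual of (1) maximizes $\sum_m\alpha_m\Gamma_m-\sum_i\lambda_iP_i$ subject to $\sum_{m,l}\mu_{m,l}=1$ and

$$\mathbf Z_m\triangleq\mathbf K_m-\alpha_m\mathbf a_m\mathbf a_m^H\succeq\mathbf 0\quad\forall m.$$

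Denote its value by $\theta^D$. The SDR of (1) replaces $\mathbf w_m\mathbf w_m^H$ by a matrix $\mathbf W_m\succeq\mathbf 0$.

We use a further relaxation, in the variables $\mathbf u_m\in\mathbb C^N$, $p_{m,i},t_m,q_{m,l}\ge0$, and $\theta$:

$$\begin{aligned}
\min\ \ &\theta\\
\text{subject to}\ \ &t_m=\mathbf a_m^H\mathbf u_m,\quad |u_{m,i}|^2\le t_mp_{m,i},\quad |\mathbf b_{m,l}^H\mathbf u_m|^2\le t_mq_{m,l},\\
&q_{m,l}+\mathbf c_{m,l}^T\mathbf p_m\le\theta,\quad \sum_mr_{m,i}p_{m,i}\le P_i,\quad t_m+\mathbf d_m^T\mathbf p_m\ge\Gamma_m .
\end{aligned} \tag{9}$$

This is an SOCP. Denote its value by $\theta^S$. The budgets bound $\mathbf p_m$, and $t_m\le\|\mathbf a_m\|^2\sum_ip_{m,i}$ by the Cauchy–Schwarz inequality. Thus the sublevel sets are compact, and $\theta^S$ is attained when (9) is feasible.

**Proposition 1:** Every feasible point of the SDR gives a feasible point of (9) with the same $\theta$. If (1) is feasible, then the SDR has value $\theta^D$, and $\theta^S\le\theta^D\le\theta^o$.

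*Proof:* Take $\mathbf u_m=\mathbf W_m\mathbf a_m$, $t_m=\mathbf a_m^H\mathbf W_m\mathbf a_m$, $p_{m,i}=[\mathbf W_m]_{i,i}$, and $q_{m,l}=\mathbf b_{m,l}^H\mathbf W_m\mathbf b_{m,l}$. The cone constraints are the Cauchy–Schwarz inequality for the form defined by $\mathbf W_m$. The remaining inequalities are those of the SDR.

The dual of (1) is also the conic dual of the SDR. It is strictly feasible, as uniform $\mu_{m,l}$, positive $\lambda_i$, and small positive $\alpha_m$ show, and it is bounded by $\theta^o$. Semidefinite programming duality [11] gives the second claim. ■

The substitution $\mathbf u=\mathbf W\mathbf a$ is standard. The usual next step is to transmit $\mathbf u/\sqrt t$, but this may reduce $|w_i|^2$ at a relay with $d_i>0$ and so violate (4). Our main step corrects this vector.

Fix a pair and omit $m$. Let $\mathcal J=\{i:d_i>0\}$, and note that $a_i\ne0$ on $\mathcal J$. For $T\ge t$ with $T>0$, set $\tau_i(T)=0$ for $i\notin\mathcal J$. For $i\in\mathcal J$, let $\tau_i(T)$ be the larger real root of the quadratic equation

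$$|u_i+\tau a_i|^2=T\left(p_i-\tau|a_i|^2/d_i\right). \tag{10}$$

**Lemma 1:** At any feasible point of (9), the equation

$$T=\Phi(T)\triangleq t+\sum_i|a_i|^2\tau_i(T) \tag{11}$$

has a solution $T>0$. For any such solution,

$$\mathbf w=\frac{\mathbf u+\boldsymbol\tau(T)\odot\mathbf a}{\sqrt T} \tag{12}$$

satisfies, for all $i$ and $l$,

$$|w_i|^2\le p_i,\qquad \mathbf w^H\mathbf A\mathbf w\ge t+\mathbf d^T\mathbf p,\qquad \mathbf w^H\mathbf B_l\mathbf w\le q_l+\beta\,\mathbf c_l^T\mathbf p .$$

*Proof:* See Appendix A. ■

**Theorem 1:** Problem (1) is feasible if and only if (9) is feasible. In that case

$$\theta^S\le\theta^D\le\theta^o\le\beta\,\theta^S,$$

and applying (12) to any optimum of (9) gives feasible beamformers with maximum interference at most $\beta\theta^S$. In particular, under (7) these beamformers are optimal and strong duality holds, for all $M$, $N$, and $L$.

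*Proof:* A feasible point of (1) is feasible for the SDR, and so gives one of (9). Conversely, apply Lemma 1 to each pair at a feasible point of (9). The result satisfies (3) and (4), and its interference is at most $\beta(q_{m,l}+\mathbf c_{m,l}^T\mathbf p_m)\le\beta\theta$. Proposition 1 supplies the other inequalities. ■

### B. The Semi-Closed Form Solution

The next theorem extends [1, Theorem 1]. Treating the pairs in successive groups is an idea of [1], [2]. The new point is that (7) forces $\mathbf K_m\succ\mathbf 0$, although the term $-\alpha_md_{m,i}$ in (8) may now be negative.

**Theorem 2:** Suppose that (1) is feasible, all links are present, and (7) is strict for all $(m,l,i)$. Then there exist a partition $\mathcal M_1,\dots,\mathcal M_n$ of the pairs, relay sets $\{1,\dots,N\}=\mathcal N_1\supseteq\dots\supseteq\mathcal N_n$, and multipliers $\lambda_i^{(k)}\ge0$, $\mu_{m,l}\ge0$, $\alpha_m>0$ such that the following beamformers are optimal. For $m\in\mathcal M_k$, the vector $\mathbf w_m^o$ vanishes outside $\mathcal N_k$, and on $\mathcal N_k$ it equals

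$$\mathbf w_m^o=\zeta_m\mathbf K_m^{-1}\mathbf a_m,\qquad
\zeta_m=\left[\frac{\Gamma_m}{\mathbf a_m^H\mathbf K_m^{-1}\mathbf A_m\mathbf K_m^{-1}\mathbf a_m}\right]^{1/2}. \tag{13}$$

Here all vectors and matrices are restricted to $\mathcal N_k$, and $\mathbf K_m$ is given by (8) with $\lambda_i=\lambda_i^{(k)}$. Moreover, $\Lambda_{m,i}>0$ on $\mathcal N_k$, and each relay has $\lambda_i^{(k)}>0$ for at most one $k$.

*Proof:* See Appendix B. ■

With exact CSI, $L=1$, and a single group, (13) is the formula of [1], up to conjugation conventions and a rescaling of $\alpha_m$.

### C. Computing the Beamformers

Theorem 1 gives a procedure that needs no multipliers and no case analysis.

> **Algorithm 1**
> 1. Solve (9). If it is infeasible, so is (1).
> 2. For each pair, solve (11) by bisection.
> 3. Output (12).

Program (9) has $O(M(N+L))$ scalar variables and no matrix variable. It can be solved to a prescribed accuracy in polynomial time. Each evaluation of $\Phi$ costs $O(N)$ operations.

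## IV. Limits Beyond the Threshold

Fix rational $s,\gamma>0$ and $\eta,\rho,\tilde\rho\in(0,1]$ that violate (7). Consider all networks whose pairs and present links have these parameters. The second-hop gains, the budgets, and $\sigma_d^2$ are free, and links may be absent. In this class,

$$d_{m,i}=\kappa|a_{m,i}|^2,\quad c_{m,l,i}=\tilde\kappa|b_{m,l,i}|^2,\qquad
\kappa=\frac{s-\gamma}{s\eta\rho}-1,\quad \tilde\kappa=\frac{s+1}{s\eta\tilde\rho}-1,$$

with $\kappa>\tilde\kappa>0$ and $\beta=\kappa/\tilde\kappa$. Any vectors $\mathbf a_m,\mathbf b_{m,l}$ and any common $\Gamma_m=\Gamma>0$ can be realized. The coefficient $r_{m,i}$ is constant, and we absorb it into the budgets. An instance is specified by rational $\mathbf a_m$, $\mathbf b_{m,l}$, $P_i$, and $\Gamma$.

**Theorem 3:** In every such class, the following hold.

(a) With $L=1$, some feasible network has $\theta^D<\theta^o$, and deciding whether $\theta^o$ is at most a given number is NP-hard.

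(b) With $L$ unrestricted, the supremum of $\theta^o/\theta^D$ over feasible networks with $\theta^o>0$ equals $\beta$. For every fixed $\beta'<\beta$, it is NP-hard to find beamformers that meet the SNR targets with maximum interference at most $\beta'\theta^o$. This remains true if they may use twice every budget.

*Proof:* See Appendices C and D. ■

Thus (7) is the weakest condition on the five parameters that guarantees strong duality, although individual networks that violate it may still have no gap. The allowance for excess power in (b) shows that the hardness is not a matter of numerical tolerance.

## V. Conclusion

With independent channel errors and average-power criteria, min-max interference relay beamforming has zero duality gap whenever $\tilde\rho(s-\gamma)\le\rho(s+1)$. Beyond this threshold the problem is NP-hard. One SOCP still achieves the ratio $\beta$, which is best possible for unrestricted $L$ unless P = NP. We have not determined the best ratio for fixed $L$, and we make no claim about outage constraints or correlated errors.

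## Appendix A: Proof of Lemma 1

*Existence.* For $i\in\mathcal J$, the left side of (10) minus the right side is a strictly convex quadratic in $\tau$. Its value at $\tau=0$ is $|u_i|^2-Tp_i\le0$. Its larger root is therefore real, nonnegative, and continuous in $T$. The right side of (10) is nonnegative at a root, so $|a_i|^2\tau_i(T)\le d_ip_i$. Hence

$$t\le\Phi(T)\le\bar T\triangleq t+\sum_{i\in\mathcal J}d_ip_i .$$

If $t>0$, then $\Phi$ maps $[t,\bar T]$ continuously into itself and has a fixed point.

If $t=0$, then $\mathbf u=\mathbf 0$, and $\mathbf d^T\mathbf p\ge\Gamma>0$ gives an $i\in\mathcal J$ with $p_i>0$. By (10), $\tau_i(T)/\sqrt T\to\sqrt{p_i}/|a_i|$ as $T\downarrow0$. Thus $\Phi(T)>T$ for small $T>0$, while $\Phi(\bar T)\le\bar T$. Again there is a positive fixed point.

*Power.* Write $\tau_i=\tau_i(T)$. By (10) and (12),

$$p_i-|w_i|^2=\tau_i|a_i|^2/d_i\ge0,\qquad i\in\mathcal J. \tag{14}$$

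For $i\notin\mathcal J$, we have $|w_i|^2=|u_i|^2/T\le p_i$.

*SNR.* By (11), $\mathbf a^H\mathbf w=\sqrt T$. Using (14) on $\mathcal J$ and $d_i\le0$ elsewhere,

$$\mathbf w^H\mathbf A\mathbf w=T+\sum_id_i|w_i|^2\ge T+\mathbf d^T\mathbf p-\sum_i\tau_i|a_i|^2=t+\mathbf d^T\mathbf p .$$

*Interference.* The triangle and Cauchy–Schwarz inequalities give

$$\sqrt T\,|\mathbf b_l^H\mathbf w|\le\sqrt{tq_l}+\sum_i\tau_i|a_i||b_{l,i}|
\le\Big(t+\sum_i\tau_i|a_i|^2\Big)^{1/2}\Big(q_l+\sum_i\tau_i|b_{l,i}|^2\Big)^{1/2}.$$

The first factor is $\sqrt T$, so $|\mathbf b_l^H\mathbf w|^2\le q_l+\sum_i\tau_i|b_{l,i}|^2$. By (6) and (14),

$$\tau_i|b_{l,i}|^2\le\beta c_{l,i}(p_i-|w_i|^2)$$

on $\mathcal J$, and this is trivial outside $\mathcal J$. Adding $\sum_ic_{l,i}|w_i|^2$ and using $\beta\ge1$ gives $\mathbf w^H\mathbf B_l\mathbf w\le q_l+\beta\mathbf c_l^T\mathbf p$. ■

## Appendix B: Proof of Theorem 2

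At stage $k$, consider (1) for the pairs not yet assigned, on the set $\mathcal N_k$ of relays with positive residual budgets $P_i'$. Assume inductively that this problem is feasible, with optimum $\{\mathbf w_m\}$ and value $\theta_k$. Since all $c_{m,l,i}>0$ and $\mathbf w_m\neq\mathbf 0$, we have $\theta_k>0$.

*Multipliers.* By Proposition 1 and Theorem 1, no $\mathbf W_m\succeq\mathbf 0$ satisfy all the relaxed constraints strictly with $\theta=\theta_k$. The separating hyperplane theorem [11] therefore gives nonnegative $(\boldsymbol\mu,\boldsymbol\lambda,\boldsymbol\alpha)\ne\mathbf 0$ such that, for all $\mathbf W_m\succeq\mathbf 0$,

$$\sum_m\mathrm{tr}(\mathbf Z_m\mathbf W_m)+\Delta\ge0,\qquad
\Delta=\sum_m\alpha_m\Gamma_m-\theta_k\sum_{m,l}\mu_{m,l}-\sum_i\lambda_iP_i'.$$

Thus $\mathbf Z_m\succeq\mathbf 0$ and $\Delta\ge0$. At $\mathbf W_m=\mathbf w_m\mathbf w_m^H$, the left side is a weighted sum of nonpositive constraint residuals. It follows that $\Delta=0$, that $\mathbf Z_m\mathbf w_m=\mathbf 0$, and that every constraint with a positive multiplier is tight.

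If $\boldsymbol\alpha=\mathbf 0$, then $\Delta=0$ forces $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\lambda=\mathbf 0$, a contradiction. So $\mathcal M_k\triangleq\{m:\alpha_m>0\}$ is nonempty.

*Positivity.* Fix $m\in\mathcal M_k$ and omit it. If $d_i<0$, then clearly $\Lambda_i>0$. Otherwise put $\nu=d_i/(d_i+|a_i|^2)\in[0,1)$. Strictness of (7) says that $d_i|b_{l,i}|^2<c_{l,i}|a_i|^2$, or equivalently

$$c_{l,i}>\nu\,(c_{l,i}+|b_{l,i}|^2).$$

The $i$-th diagonal entry of $\mathbf Z\succeq\mathbf 0$ gives

$$\lambda_ir_i+\sum_l\mu_l(c_{l,i}+|b_{l,i}|^2)\ge\alpha(d_i+|a_i|^2)>0 .$$

In particular, $\lambda_i$ or some $\mu_l$ is positive. Therefore

$$\lambda_ir_i+\sum_l\mu_lc_{l,i}>\nu\Big[\lambda_ir_i+\sum_l\mu_l(c_{l,i}+|b_{l,i}|^2)\Big]\ge\alpha d_i ,$$

which is $\Lambda_i>0$. Hence $\mathbf K\succ\mathbf 0$, and $\mathbf Z\mathbf w=\mathbf 0$ gives $\mathbf w=\alpha(\mathbf a^H\mathbf w)\mathbf K^{-1}\mathbf a$. The SNR constraint is tight, so (13) follows after an immaterial phase rotation.

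*Next stage.* Keep the beamformers of $\mathcal M_k$, set $\boldsymbol\lambda^{(k)}=\boldsymbol\lambda$ (zero outside $\mathcal N_k$), and subtract their powers from the budgets. The other $\mathbf w_m$ are feasible for the next stage, so $\theta_{k+1}\le\theta_k$.

If $\lambda_i>0$, budget $i$ is tight. Each pair with $\alpha_m=0$ satisfies $0=\mathbf w_m^H\mathbf Z_m\mathbf w_m\ge\lambda_ir_{m,i}|w_{m,i}|^2$. Thus $\mathcal M_k$ exhausts relay $i$, and $i\notin\mathcal N_{k+1}$.

After at most $M$ stages, all pairs have feasible beamformers with interference at most $\theta_1=\theta^o$. ■

## Appendix C: Proof of Theorem 3(a)

*A block of nine relays.* Write $\mathbf w=(w_0,\mathbf z)\in\mathbb C\times\mathbb C^8$. Let $\mathbf 1\in\mathbb C^8$ be the all-ones vector, and put

$$\mathbf v=(1,-1,j,j,j,-j,-j,-j),\qquad \mathbf a'=(0,3\cdot\mathbf 1),\qquad \mathbf b'=(5,4\mathbf v).$$

Direct expansion gives

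$$\begin{aligned}
Q(\mathbf w)&\triangleq-9|w_0|^2+72\|\mathbf z\|^2-|\mathbf a'^H\mathbf w|^2+|\mathbf b'^H\mathbf w|^2\\
&=9\left(8\|\mathbf z\|^2-|\mathbf 1^H\mathbf z|^2-|\mathbf v^H\mathbf z|^2\right)+|4w_0+5\mathbf v^H\mathbf z|^2 .
\end{aligned}$$

The vectors $\mathbf 1$ and $\mathbf v$ are orthogonal, each with squared norm $8$. Thus $Q\ge0$, with equality exactly when

$$\mathbf w=(-10y,\ x\mathbf 1+y\mathbf v),\qquad x,y\in\mathbb C. \tag{15}$$

The choices $(x,y)=(1,-j)$ and $(1,j)$ give

$$\mathbf w^+=(10j,1-j,1+j,2,2,2,0,0,0),\qquad \mathbf w^-=(-10j,1+j,1-j,0,0,0,2,2,2).$$

For rational $\chi>0$, let $C=(\chi+\chi^{-1})/2$ and $D=(\chi-\chi^{-1})/2$. Set $\mathbf a=C\mathbf a'+D\mathbf b'$ and $\mathbf b=D\mathbf a'+C\mathbf b'$, and define

$$S(\mathbf w)=|\mathbf a^H\mathbf w|^2+\kappa\sum_i|a_iw_i|^2,\qquad I(\mathbf w)=|\mathbf b^H\mathbf w|^2+\tilde\kappa\sum_i|b_iw_i|^2 .$$

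Since $C^2-D^2=1$, we have $\mathbf a\mathbf a^H-\mathbf b\mathbf b^H=\mathbf a'\mathbf a'^H-\mathbf b'\mathbf b'^H$. Hence

$$Q(\mathbf w)=\sum_{i=0}^8\lambda_i|w_i|^2+I(\mathbf w)-S(\mathbf w),\qquad \lambda_i=\ell_i+\kappa|a_i|^2-\tilde\kappa|b_i|^2, \tag{16}$$

where $\ell_0=-9$ and $\ell_i=72$ otherwise. As $\chi\to\infty$,

$$\lambda_i/\chi^2\to(\kappa-\tilde\kappa)|a_i'+b_i'|^2/4 .$$

The entries of $\mathbf a'+\mathbf b'$ are $5$, $7$, $-1$, and $3\pm4j$, all nonzero. We can therefore fix $\chi$ so that all $\lambda_i>0$.

Conjugating and exchanging the last two triples of coordinates fixes $\mathbf a$ and $\mathbf b$ and exchanges $\mathbf w^+$ with $\mathbf w^-$. So $\mathbf w^\pm$ have the same values $S_0>0$ and $I_0$ of $S$ and $I$. Also, $\lambda_3=\dots=\lambda_8$. From $Q(\mathbf w^+)=0$,

$$S_0-I_0=100\lambda_0+2\lambda_1+2\lambda_2+12\lambda_3. \tag{17}$$

*Reduction.* Deciding whether a list of triples contains an exact cover of a ground set is NP-hard [12]. By listing each triple twice, we may assume that each element $e$ lies in $n_e\ge2$ triples.

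Create one pair per triple, with $\Gamma=S_0$ and the channels $\mathbf a,\mathbf b$ on nine relays. All its other second-hop links are absent. Coordinates $0,1,2$ are private relays with budgets $100,2,2$. Each element $e$ has two shared relays $e^+$ and $e^-$, with budgets $4$ and $4(n_e-1)$. Coordinates $3,4,5$ of a triple are the relays $e^+$ of its elements, and coordinates $6,7,8$ are the relays $e^-$.

Given an exact cover, use $\mathbf w^+$ for its triples and $\mathbf w^-$ for the others. All budgets are met, so $\theta^o\le I_0$.

Conversely, suppose that $\theta^o\le I_0$, and let $\mathbf w_m$ denote the nine relevant coordinates of an optimal beamformer for pair $m$. Give each relay the weight $\lambda_i$ of its coordinate. Since $\sum_en_e=3M$, (17) shows that the weighted budgets total $M(S_0-I_0)$. Summing (16) gives

$$0\le\sum_mQ(\mathbf w_m)\le M(S_0-I_0)+MI_0-MS_0=0 .$$

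Thus each $\mathbf w_m$ has the form (15), and these coordinates use every budget in full. The private relays force $|y|=1$ and $|x+y|^2=|x-y|^2=2$, so $y=\pm jx$. Each $\mathbf w_m$ is therefore $\mathbf w^+$ or $\mathbf w^-$ up to a phase. Relay $e^+$ spends exactly $4$, so the triples using $\mathbf w^+$ form an exact cover.

*Duality gap.* Take the four triples of a four-element set. The matrices

$$\mathbf W_m=\tfrac13\mathbf w^+(\mathbf w^+)^H+\tfrac23\mathbf w^-(\mathbf w^-)^H$$

are feasible for the SDR with $\theta=I_0$. By Proposition 1 and Theorem 1, problem (1) is feasible and $\theta^D\le I_0$. No exact cover exists, so $\theta^o>I_0$. ■

## Appendix D: Proof of Theorem 3(b)

We use a theorem of Guruswami and Lee [13], specialized to the following form. For each fixed $K\ge2$, it is NP-hard to distinguish between two kinds of $K^2$-uniform hypergraphs:

- **Yes:** some $K$-coloring has at least $K-1$ vertices of each color in every edge.
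- **No:** every $K$-coloring has a monochromatic edge.

In the Yes case, a color occurs at most $K^2-(K-1)^2=2K-1$ times in an edge. Encoding colorings by load constraints is an idea from vector scheduling [14]. Our task is to make a beamformer select a color.

*Constants.* Fix $\varepsilon\in(0,1)$ and a rational $\omega>0$ with $\omega^2\le\tilde\kappa/(1+\tilde\kappa)$. Put $\delta=\varepsilon\omega/(8\sqrt\kappa)$. Choose an integer $K\ge\max\{2,4/\delta^2\}$, and then an even square $R$ with

$$6K\sqrt{\kappa/R}\le\varepsilon/2,\qquad 2\sqrt{\kappa/R}\le\delta. \tag{18}$$

*Network.* Each vertex $v$ is a pair, with $\Gamma=\kappa R$. It has $K$ private groups $G_{v,k}$, each consisting of $R$ relays of budget $1$. For every edge $e$ and color $k$, there is a shared group $H_{e,k}$ of $R$ relays of budget $2K-1$.

The vector $\mathbf a_v$ has entries $\pm1$ summing to zero on each $G_{v,k}$, and vanishes elsewhere. The protected receivers of $v$ have the following vectors $\mathbf b$, with unspecified entries zero:

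1. $\mathbf b=\mathbf a_v$.
2. For each $k$ and each $\boldsymbol\xi\in\{\pm1\}^R$ with zero sum, $\mathbf b=\boldsymbol\xi$ on $G_{v,k}$.
3. For each $\boldsymbol\psi\in\{\pm1\}^K$, $\mathbf b$ equals $\omega\psi_k/\sqrt R$ on $G_{v,k}$ for every $k$.
4. For each $e\ni v$ and each $k$, $\mathbf b$ equals $1/2$ on $G_{v,k}$ and $-1/2$ on $H_{e,k}$.

Repeat receivers as needed to obtain a common $L$. Since $K$ and $R$ are constants, the network has polynomial size. It is always feasible: $\mathbf w_v=\mathbf a_v$ meets the budgets and gives $|\mathbf a_v^H\mathbf w_v|^2=K^2R^2\ge\kappa R$ by (18).

*Yes case.* Let $\mathbf w_v^{(k)}$ equal $1$ on $G_{v,k}$ and on every $H_{e,k}$ with $e\ni v$, and $0$ elsewhere. It meets the SNR constraint with equality. The four receiver types see interference at most

$$\tilde\kappa R,\qquad\tilde\kappa R,\qquad\omega^2(R+\tilde\kappa),\qquad\tilde\kappa R/2,$$

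and none of these exceeds $\tilde\kappa R$. Choosing $k$ according to the coloring respects all budgets. Hence $\theta^o\le\tilde\kappa R$.

*No case.* Suppose that some beamformers meet the SNR targets, use at most twice the budgets, and cause interference at most $(1-\varepsilon)\kappa R$. Then $|\mathbf b^H\mathbf w_v|\le\sqrt{\kappa R}$ for every receiver of $v$.

Fix $v$. Let $E$ be the sum of $|w_{v,i}|^2$ over its private relays, and let $y_k$ be the mean of $\mathbf w_v$ on $G_{v,k}$. Subtracting the type 1 constraint from the SNR constraint gives $(\kappa-\tilde\kappa)E\ge\varepsilon\kappa R$. Thus $E\ge\varepsilon R$.

Let $\mathbf x$ be the real or imaginary part of $\mathbf w_v$ on one private group, with mean $\bar x$ and median $x^\circ$. Its entries have modulus at most $\sqrt2$, so $|x_i-x^\circ|\le3$. The type 2 constraints give

$$\sum_i(x_i-\bar x)^2\le\sum_i(x_i-x^\circ)^2\le3\sum_i|x_i-x^\circ|=3\max_{\boldsymbol\xi}\boldsymbol\xi^T\mathbf x\le3\sqrt{\kappa R}.$$

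Therefore $E\le R\sum_k|y_k|^2+6K\sqrt{\kappa R}$, and (18) yields $\sum_k|y_k|^2\ge\varepsilon/2$.

The type 3 constraints give $|\sum_k\psi_ky_k|\le\sqrt\kappa/\omega$ for all $\boldsymbol\psi$. Treating real and imaginary parts separately, we get $\sum_k|y_k|\le2\sqrt\kappa/\omega$. Consequently,

$$\max_k|y_k|\ge\frac{\sum_k|y_k|^2}{\sum_k|y_k|}\ge\frac{\varepsilon\omega}{4\sqrt\kappa}=2\delta .$$

Color $v$ with a maximizing $k$. For $e\ni v$, let $y'$ be the mean of $\mathbf w_v$ on $H_{e,k}$. The type 4 constraint gives $|y_k-y'|\le2\sqrt{\kappa/R}\le\delta$. So $|y'|\ge\delta$, and $v$ spends at least $R\delta^2$ on $H_{e,k}$.

Some edge $e$ is monochromatic, say with color $k$. Its $K^2$ vertices together spend at least

$$K^2R\delta^2\ge4KR>2(2K-1)R$$

on $H_{e,k}$, which exceeds twice the total budget of that group. This is a contradiction.

In the No case, the maximum interference therefore exceeds $(1-\varepsilon)\kappa R=(1-\varepsilon)\beta\cdot\tilde\kappa R$. Choosing $\varepsilon$ with $(1-\varepsilon)\beta>\beta'$ proves the hardness claim.

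*Duality gap.* For any hypergraph, take $\mathbf W_v=K^{-1}\sum_k\mathbf w_v^{(k)}(\mathbf w_v^{(k)})^H$. Each private relay spends $1/K$, and each shared relay spends $K\le2K-1$. Thus $\theta^D\le\tilde\kappa R$.

The complete $K^2$-uniform hypergraph on $K^3$ vertices is a No instance by the pigeonhole principle. For it, $\theta^o/\theta^D>(1-\varepsilon)\beta$. Since $\varepsilon$ is arbitrary and Theorem 1 gives $\theta^o\le\beta\theta^D$, the supremum equals $\beta$. ■
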